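\documentclass{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}_X^Z}
\DeclareMathOperator{\PH}{PH}
\DeclareMathOperator{\VR}{VR}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{Hausdorff Bounds from Persistence Matching Diagrams\\ via Gaps of the Distance Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The persistence matching diagram of a subset $X$ of a finite metric space $Z$ describes how well $X$ captures the clusters of $Z$. Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz showed that the Hausdorff distance between $X$ and $Z$ is at least the length $\eta_f$ of the longest unmatched interval, and at most the total length of the $c_f$ longest ones. Here $c_f$ is the largest number of points of $Z\setminus X$ in one cluster at scale $\eta_f$. We give a short proof of these bounds from the definitions. Specifically, we mark on the real line the distances to $X$ of the points of one cluster, and observe that the $j$-th longest gap between the marks is no longer than the $j$-th longest unmatched interval. The proof needs no spanning trees, merge trees or matrix reductions.
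\end{abstract}
\end{frontmatter}

\section{Introduction}

A learning model is usually trained on only a part $X$ of the available data $Z$, and one would like to know beforehand how much is lost by this choice. The Hausdorff distance $d_H(X,Z)$ gives a metric answer, namely how far a sample can be from the training set. Persistent homology gives a topological answer, by comparing the clusters of $X$ and $Z$ at all scales.

Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz~\cite{quality} related the two answers. Using the block functions of~\cite{matchings}, they matched the 0-dimensional barcode of $X$ into that of $Z$ and recorded the outcome in a \emph{persistence matching diagram}. Let $\beta_1\geq\dots\geq\beta_n$ be the lengths of the intervals left unmatched. Their bounds~\cite[Propositions~3.5 and~3.6]{quality} can be written as
\[
\beta_1\;\leq\; d_H(X,Z)\;\leq\;\beta_1+\dots+\beta_{c_f}\;\leq\;\beta_1+\dots+\beta_n\,,
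\]
where $c_f$ is the largest number of points of $Z\setminus X$ in a component of the Vietoris-Rips graph of $Z$ at scale $\beta_1$.

The difficulty lies in the middle inequality, and the only earlier proof of it that we know is the original one. That proof first encodes both barcodes by triplet merge trees and identifies the matched triplets through a matrix reduction~\cite[Proposition~5.3]{quality}. It then pairs the triplets with the edges of a minimum spanning tree, by analyzing a variant of Kruskal's algorithm with a rule for breaking ties~\cite[Proposition~5.2]{quality}. Finally, it reroutes a path in this tree repeatedly until no matched edge remains, and argues that the rerouting stops~\cite[Appendix~A]{quality}.

In this paper, we prove the same bounds without constructing a short path to $X$. A telescoping sum shows that the unmatched intervals count the components that miss $X$. We then send one cluster to the real line by the function $z\mapsto d(z,X)$. The image cuts $[0,d_H(X,Z)]$ into at most $c_f$ gaps, and each gap longer than $r\leq\beta_1$ accounts for its own component at scale $r$ that misses $X$. Hence the $j$-th longest gap has length at most $\beta_j$, and adding up the gaps gives the bound.

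Regarding earlier ideas, the count of missed components is the statement of~\cite[Proposition~3.3]{quality}. It also follows from~\cite{stability}, where the unmatched intervals are identified with the barcode of a cokernel by means of ladder decompositions. Our derivation uses the usual inclusion-exclusion for multiplicities in persistence diagrams, as in~\cite{CEH}. An inequality of the same kind as the lower bound was proved for cross-barcodes in~\cite[Proposition~1]{cross}. The comparison of gaps with intervals is a relative form of two known facts on single linkage clustering: it is functorial under non-expansive maps~\cite{CM}, and its merging values are the largest possible spacings of partitions (see~\cite[Section~4.7]{KT} and~\cite[Theorem~2.1]{Tuzhilin}). Our contribution is to notice that this comparison, applied to the distance function on a single cluster, gives the whole upper bound. None of these results is assumed below.

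Section~\ref{sec:block} fixes the notation and recalls the induced block function. Section~\ref{sec:diagrams} contains the complete proof of the bounds, and Section~\ref{sec:conclusion} gives conclusions and a question for future work. Two complements, on which the bounds do not depend, are proved in~\ref{sec:proofs}.

\section{The block function induced by a subset}\label{sec:block}

Throughout, $(Z,d)$ is a finite metric space, $X\subseteq Z$ is nonempty, and vector spaces are over $\Z_2$. The definitions in this section are those of~\cite{quality}; see~\cite{EH} for an introduction to persistent homology.

\subsection{Background}

\subsubsection{The distance function and the Hausdorff distance}

Let $h(z)=\min_{x\in X}d(z,x)$ for $z\in Z$. This function vanishes exactly on $X$ and, as $X\subseteq Z$, the Hausdorff distance is $d_H(X,Z)=\max_{z\in Z}h(z)$. The triangle inequality gives
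\begin{equation}\label{eq:lipschitz}
|h(y)-h(z)|\leq d(y,z)\qquad\text{for all } y,z\in Z\,.
\end{equation}

\subsubsection{Components and 0-dimensional persistent homology}

For $r\geq0$, the graph $\VR_r(Z)$ has vertex set $Z$ and an edge between any two distinct points at distance at most $r$. We call its connected components the \emph{$r$-components}. This graph changes at only finitely many values of $r$, has no edges for $r=0$, and is complete for large $r$.

The persistence module $U=\PH_0(Z)$ consists of the vector spaces $U_r$ with basis the $r$-components, together with the linear maps $\rho^U_{rs}\colon U_r\to U_s$, for $r\leq s$, that send an $r$-component to the $s$-component containing it. The module $V=\PH_0(X)$ is defined in the same way from the graphs $\VR_r(X)$. Thus $U_0$ has basis $Z$, and $V_0$ is its subspace spanned by $X$. For $a,b>0$, we consider the following subspaces of $U_0$:
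\begin{align*}
A_a^+&=\ker\rho^V_{0a}\,, & A_a^-&=\textstyle\bigcup_{0\leq r<a}\ker\rho^V_{0r}\,,\\
B_b^+&=\ker\rho^U_{0b}\,, & B_b^-&=\textstyle\bigcup_{0\leq r<b}\ker\rho^U_{0r}\,.
\end{align*}
They are denoted by $\ker_a^\pm(V)$ and $\ker_b^\pm(U)$ in~\cite{quality}. The multiplicity of the interval $[0,b)$ in the barcode of $U$ is $m^U(b)=\dim B_b^+-\dim B_b^-$.

\subsection{The induced block function}

The number of copies of $[0,a)$ in the barcode of $V$ that are matched to copies of $[0,b)$ in the barcode of $U$ is, by definition,
\begin{equation}\label{eq:block}
\cM(a,b)=\dim\frac{A_a^+\cap B_b^+}{(A_a^-\cap B_b^+)+(A_a^+\cap B_b^-)}\,.
\end{equation}
It vanishes if $A_a^-=A_a^+$ or $B_b^-=B_b^+$, and so for all but finitely many pairs $(a,b)$.

\begin{example}\label{ex:line}
Take $Z=\{0,1,4,10,12\}\subset\R$ and $X=\{0,10\}$. The finite intervals of $U$ end at $1$, $2$, $3$ and $6$, and the only finite interval of $V$ ends at $10$. The space $A_{10}^+$ is spanned by the formal sum of the two points of $X$, which lies in $B_b^+$ exactly when $b\geq6$. Hence the only nonzero value of the block function is $\cM(10,6)=1$.
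\end{example}

\section{Matching diagrams and the Hausdorff distance}\label{sec:diagrams}

The \emph{matching diagram} $D=D(X,Z)$ of~\cite{quality} contains each point $(a,b)$ with multiplicity $\cM(a,b)$, and each point $(\infty,b)$, for $b>0$, with multiplicity
\[
m^D((\infty,b))=m^U(b)-\sum_{0<a<\infty}\cM(a,b)\,.
\]
The points of the second kind stand for the unmatched intervals and form the multiset $D_\infty$. We first say what $D_\infty$ counts, and then deduce the bounds.

\subsection{Reading the missed components from $D(X,Z)$}

Let $N(r)$ be the number of $r$-components disjoint from $X$. This number does not increase with $r$, since for $r\leq s$ every $s$-component disjoint from $X$ contains an $r$-component disjoint from $X$. By the \emph{drop} of a step function $\varphi$ at $b$ we mean $\lim_{r\uparrow b}\varphi(r)-\varphi(b)$.

\begin{proposition}\label{prop:count}
For every $b>0$, the multiplicity $m^D((\infty,b))$ is the drop of $N$ at $b$.
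\end{proposition}

\begin{proof}
For a subspace $W\subseteq U_0$, put
\[
\delta_b(W)=\dim(W\cap B_b^+)-\dim(W\cap B_b^-)\,.
\]
By rank-nullity, this is the drop of $r\mapsto\dim\rho^U_{0r}(W)$ at $b$. The space $\rho^U_{0r}(U_0)$ is spanned by all the $r$-components, and $\rho^U_{0r}(V_0)$ by those that meet $X$. So the drop of $N$ at $b$ is $\delta_b(U_0)-\delta_b(V_0)$. As $\delta_b(U_0)=m^U(b)$, it remains to show that $\sum_a\cM(a,b)=\delta_b(V_0)$.

The two summands in the denominator of~\eqref{eq:block} intersect in $A_a^-\cap B_b^-$. The formula for the dimension of a sum therefore gives
\begin{equation}\label{eq:difference}
\cM(a,b)=\delta_b(A_a^+)-\delta_b(A_a^-)\,.
\end{equation}
As $a$ grows, $A_a^+$ increases in finitely many steps from $0$ to the space $E$ of formal sums of an even number of points of $X$. Hence the sum of~\eqref{eq:difference} over $a$ telescopes to $\delta_b(E)$. Every element of $B_b^\pm$ is a sum of an even number of points, so $E\cap B_b^\pm=V_0\cap B_b^\pm$ and $\delta_b(E)=\delta_b(V_0)$.
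\qed
\end{proof}

In particular, the multiplicities are nonnegative. Since $N$ vanishes for large $r$, they add up to $n=N(0)=\#(Z\setminus X)$. We list the points of $D_\infty$, with repetitions, as $(\infty,\beta_1),\dots,(\infty,\beta_n)$, where $\beta_1\geq\dots\geq\beta_n$. Adding the drops at all $b>r$, we get
\begin{equation}\label{eq:count}
N(r)=\#\{\,j \mid \beta_j>r\,\}\qquad\text{for all } r\geq0\,.
\end{equation}

\subsection{Hausdorff distance bounds from gaps}

If $X=Z$, then $D_\infty$ is empty and $d_H(X,Z)=0$, so we assume that $X\neq Z$. Following~\cite{quality}, we write $\eta_f=\beta_1$, and we let $c_f$ be the maximum of $\#(C\setminus X)$ over all $\eta_f$-components $C$. The subscript refers to the morphism $f\colon V\to U$ induced by the inclusion. Note that $1\leq c_f\leq n$.

\begin{theorem}[Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz]\label{thm:main}
\[
\beta_1\leq d_H(X,Z)\leq\beta_1+\dots+\beta_{c_f}\,.
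\]
\end{theorem}

\begin{proof}
For $r=d_H(X,Z)$, every point of $Z$ is within distance $r$ of a point of $X$. So $N(r)=0$, and $\beta_1\leq r$ by~\eqref{eq:count}.

For the upper bound, let $C$ be the $\beta_1$-component of a point at which $h$ is largest. It meets $X$, because $N(\beta_1)=0$. Thus the distinct values of $h$ on $C$ are
\[
0=t_0<t_1<\dots<t_k=d_H(X,Z)\,,\qquad\text{where } k\leq\#(C\setminus X)\leq c_f\,.
\]
Call the open intervals $(t_{i-1},t_i)$ \emph{gaps}, and let $g_1\geq\dots\geq g_k$ be their lengths in decreasing order. These lengths add up to $d_H(X,Z)$, so it suffices to show that $g_j\leq\beta_j$ for every $j\leq k$.

Fix $j$, and call a gap \emph{long} if its length exceeds $\beta_j$. A path in $\VR_{\beta_j}(Z)$ that starts in $C$ stays in $C$, since $\beta_j\leq\beta_1$. Along such a path, $h$ takes no value inside a gap and, by~\eqref{eq:lipschitz}, changes by at most $\beta_j$ at each step. So it cannot cross a long gap.

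For each long gap, choose a point of $C$ at which $h$ equals the upper endpoint of that gap. The gap separates this point from $X$, where $h=0$, and from the points chosen for all lower gaps. Hence the chosen points lie in distinct $\beta_j$-components, all disjoint from $X$. By~\eqref{eq:count}, there are then at most $N(\beta_j)\leq j-1$ long gaps, which means that $g_j\leq\beta_j$.
\qed
\end{proof}

Let us check that this contains both statements of~\cite{quality}. Since $c_f\leq n$, we have $\eta_f\leq d_H(X,Z)\leq\sum_{b>0}m^D((\infty,b))\,b$, which is Proposition~3.5 there. Proposition~3.6 there is expressed through
\[
b_f=\sup\Big\{b>0 \;\Big|\; \sum_{r\geq b}m^D((\infty,r))\geq c_f\Big\}
\quad\text{and}\quad
r_f=\sum_{b\geq b_f}m^D((\infty,b))-c_f\,.
\]
In our notation $b_f=\beta_{c_f}$, and $r_f$ is the number of indices $j>c_f$ with $\beta_j=b_f$. So the upper bound of that proposition is
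\[
\Big(\sum_{b\geq b_f}m^D((\infty,b))\,b\Big)-r_fb_f=\beta_1+\dots+\beta_{c_f}\,.
\]

\begin{example}
In Example~\ref{ex:line}, we have $(\beta_1,\beta_2,\beta_3)=(3,2,1)$. The $3$-components are $C=\{0,1,4\}$ and $\{10,12\}$, so $c_f=2$. The values of $h$ on $C$ are $0$, $1$ and $4$, and the gaps have lengths $g_1=3\leq\beta_1$ and $g_2=1\leq\beta_2$. Here $d_H(X,Z)=4$, and Theorem~\ref{thm:main} reads $3\leq4\leq5$.
\end{example}

\subsection{Two complements}

We close with two statements whose proofs are given in~\ref{sec:proofs}. The first says that neither bound can be improved using only $D_\infty$ and $c_f$.

\begin{proposition}\label{prop:optimal}
Let $\beta_1\geq\dots\geq\beta_n>0$ and $c\in\{1,\dots,n\}$ be given. Each inequality of Theorem~\ref{thm:main} is an equality for some pair $X\subset Z\subset\R^2$ that has these unmatched lengths and $c_f=c$.
\end{proposition}

The second is the interpretation of the finite points of $D$ given in~\cite[Proposition~3.4]{quality}, stated here without labeling the points. It also follows from the telescoping identity~\eqref{eq:difference}.

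\begin{proposition}\label{prop:finite}
Let $r,s\geq0$, and suppose that $\cM(a,b)=0$ whenever $a-b>s$. Then any two points of $X$ that are connected in $\VR_r(Z)$ are connected in $\VR_{r+s}(X)$.
\end{proposition}

\section{Conclusion and future work}\label{sec:conclusion}

We have derived the Hausdorff bounds of~\cite{quality} from two facts: $D_\infty$ counts the components that miss $X$, and the distance to $X$ is non-expansive. No ordering of the points or edges is involved, so equal distances need no special treatment. The argument also gives slightly more than the theorem. It bounds each gap separately, and it allows $c_f$ to be replaced by the number of distinct positive values of $h$ on the $\eta_f$-component of a point farthest from $X$.

By Proposition~\ref{prop:optimal}, better bounds require information beyond $D_\infty$ and $c_f$. It would be interesting to know how much the finite points of the diagram can contribute.

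\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:optimal}}

By Proposition~\ref{prop:count}, a pair has the prescribed unmatched lengths as soon as it satisfies~\eqref{eq:count} with the given numbers $\beta_j$. In both constructions, $Z=X\cup\{z_1,\dots,z_n\}$.

For the lower bound, choose $p_1<\dots<p_n$ with $p_{j+1}-p_j=\beta_1$ for $j<c$ and $p_{j+1}-p_j=2\beta_1$ for $j\geq c$. Let $X$ consist of the points $x_j=(p_j,0)$, and put $z_j=(p_j,\beta_j)$. In $\VR_r(Z)$, the point $z_j$ is isolated if $r<\beta_j$ and adjacent to $x_j$ otherwise, so~\eqref{eq:count} holds. The first $c$ pairs $\{x_j,z_j\}$ together form one $\beta_1$-component, and each later pair forms its own. Hence $c_f=c$, and $d_H(X,Z)=\max_j\beta_j=\beta_1$.

For the upper bound, we work on a line. Put $L=3(\beta_1+\dots+\beta_n)$ and $X=\{0\}\cup\{jL\mid c<j\leq n\}$. Let $z_j=\beta_1+\dots+\beta_j$ for $j\leq c$, and $z_j=jL+\beta_j$ for $j>c$. Each $z_j$ is at distance $\beta_j$ from its left neighbor in $Z$, and each nonzero point of $X$ is at distance more than $\beta_1$ from its left neighbor. So the leftmost points of the $r$-components disjoint from $X$ are exactly the $z_j$ with $\beta_j>r$, and~\eqref{eq:count} holds. The $\beta_1$-components are $\{0,z_1,\dots,z_c\}$ and the pairs $\{jL,z_j\}$ for $j>c$. Hence $c_f=c$, and $d_H(X,Z)=h(z_c)=\beta_1+\dots+\beta_c$.
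\qed

\subsection{Proof of Proposition~\ref{prop:finite}}

The case $r=0$ is trivial, so let $r>0$. We sum~\eqref{eq:difference} first over $a>r+s$ and then over $0<b\leq r$. Every term vanishes by hypothesis, and both sums telescope as in the proof of Proposition~\ref{prop:count}. This gives
\[
0=\sum_{0<b\leq r}\big(\delta_b(V_0)-\delta_b(A^+_{r+s})\big)
=\dim(V_0\cap B_r^+)-\dim(A^+_{r+s}\cap B_r^+)\,.
\]
Since $A^+_{r+s}\subseteq V_0$, it follows that $V_0\cap B_r^+\subseteq A^+_{r+s}$. If $x,y\in X$ are connected in $\VR_r(Z)$, then the formal sum $x+y$ lies in $V_0\cap B_r^+$, and therefore in $A^+_{r+s}$. This says that $x$ and $y$ are connected in $\VR_{r+s}(X)$.
\qed

\end{document}
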